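# The Cost of a Second Rejection Interval

Claude

*Autonomous unpublished manuscript*

## 1 Main Result

### 1.1 Ideal Procedure

In this article we work on the p-value scale, where the null distribution is uniform on $[0,1]$. The level $q\in(0,1)$ and the number $k$ of intervals are fixed. Constants may depend on them, except in Section 2.

The procedure of Benjamini and Hochberg [1995] rejects the p-values in an interval starting at zero. This can be the wrong shape when the likelihood ratio is not monotone. The manuscript Outline [2011] therefore targets the set $A$ that maximizes $F(A)$ subject to
$$|A|\le qF(A),\tag{1.1}$$
where $F$ is the mixture distribution and $|A|$ is the length of $A$. It solves the empirical problem over single intervals in time $O(n\log n)$; see also Zhao [2022] and Chen et al. [2018]. For several modes, its Section 1.5 keeps this cost by finding one interval, masking it, and searching again.

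Masking forces each interval to satisfy (1.1) by itself, which can lose almost all discoveries. Take $q=0.1$ and $0<\tau\le10^{-3}$. Let $F$ have density $20$ on $[0,\tau]$, density $10-1000\tau$ on $[0.5,0.51]$, and a constant density (about $0.9$) elsewhere. The union of these two intervals satisfies (1.1) and has mass above $0.1$. However, any nondegenerate interval satisfying (1.1) lies in $[0,3\tau]$, whose mass is at most $22\tau$.

The intervals must therefore be chosen jointly. We study how much of the $O(n\log n)$ bound survives when $k\ge2$.

- Dynamic programs built from sums and maxima need order $n^2$ operations in the worst case, and order $(n/\Delta)^2$ if an error of $\Delta$ rejections is tolerated (Theorem 1).
- For unrestricted algorithms, the problem is at least as hard as checking a $(\max,+)$ convolution (Theorem 2).
- If a fixed fraction of the p-values are independent uniforms, independent of the rest, the exact optimum can be found in expected time $O(n\log^2n)$, whatever the other p-values are (Theorems 3 and 4).
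- For p-values of polynomial precision, one additional interval restores the worst-case bound $O(n\log n)$ (Theorem 5).

### 1.2 Empirical Procedure

Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered p-values, with $n\ge2$. A *region* is a union of at most $k$ intervals in $[0,1]$, and $N(A)$ is the number of p-values in $A$. The *surplus* of $A$ is $qN(A)/n-|A|$. We call $A$ *feasible* if its surplus is nonnegative. The empirical problem is to attain
$$R_k=\max\{N(A):A\text{ is a feasible region}\}.\tag{1.2}$$
Outline [2011] also imposes a minimum length on each interval. Like Chen et al. [2018], we do not, and all results concern (1.2) as written.

Suppose there are $n_0$ nulls, and the number of them in $[0,t]$ differs from $n_0t$ by at most $D$ for all $t$. Then a feasible region has false discovery proportion at most $qn_0/n+2kD/N(A)$. For independent nulls $D=O_p(\sqrt n)$, so the level is respected asymptotically whenever $R_k/\sqrt n\to\infty$.

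### 1.3 Lower bound for the multi-mode search

A *recursion* is a finite list of quantities, fixed before the data are seen. Each quantity is one of the following:

- an affine function of $(p_{(1)},\dots,p_{(n)})$;
- a sum $c_1X+c_2Y$ of two earlier quantities, with constants $c_1,c_2>0$;
- the maximum of two earlier quantities.

The last quantity is the output $\Phi$. The *cost* is the number of maxima, so the other operations are free. The recursion *tests $r$ with tolerance $\Delta$* if $\Phi\ge0$ whenever $R_k\ge r$, and $\Phi<0$ whenever $R_k\le r-\Delta$. Tolerance one is an exact test.

For $k=1$, running maxima evaluate
$$\Phi=\max_{j-i+1\ge r}\{q(j-i+1)/n-p_{(j)}+p_{(i)}\}$$
at cost at most $2n$, and this test is exact. A second interval changes the order of the cost, even when nearly all the data are evenly spread. Call a data set *$\pi_0$-regular* if it contains the points $1/n_0,2/n_0,\dots,1$ for some $n_0\ge\pi_0n$.

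**Theorem 1** *Fix $k\ge2$, a rational $q\in(0,1)$, and $\pi_0<1$. There is a constant $C$ with the following properties.*

*(1) For all integers $m\ge C$ and $\Delta\ge1$, there are $n\in[m\Delta,Cm\Delta]$ and $r$ such that every recursion testing $r$ with tolerance $\Delta$ has cost at least $m^2/4$. This holds even if the recursion only has to work on $\pi_0$-regular data.*

*(2) For all $n$, $1\le r\le n$ and $\Delta\ge1$, some recursion of cost at most $C\{n+(n/\Delta)^2\}$ tests $r$ with tolerance $\Delta$ on all data.*

Thus $(n/\Delta)^2$ is the sharp order for $\Delta\le\sqrt n$. Linear cost gives a tolerance of order $\sqrt n$, which is the accuracy supplied by the DKW inequality, and it gives no better.

Theorem 1 is unconditional, but it does not cover algorithms that branch on the data. For these we prove a reduction. The $(\max,+)$ *convolution* of two sequences $a,b$ indexed by $0,\dots,m-1$ has entries $\max_{i+j=l}(a_i+b_j)$. The *convolution check* asks whether $a_i+b_j\le c_{i+j}$ whenever $i+j<m$. In the next theorem, sequences have polynomially bounded integer entries, and p-values have a polynomially bounded common denominator.

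**Theorem 2** *Let $k,q,\pi_0,C$ be as in Theorem 1.*

*(1) For any integer $\Delta\ge1$, a convolution check of length $m\ge C$ can be transformed in time $O(m\Delta)$ into a number $r$ and a $\pi_0$-regular data set of size at most $Cm\Delta$. If the check fails, then $R_k\ge r$. Otherwise $R_k\le r-\Delta$.*

*(2) If convolution can be computed in time $O(m^\gamma)$, then $R_k$ can be computed in time $n^\gamma(\log n)^{O(1)}$.*

Cygan et al. [2019] show that a check running in time $T(m)$ gives a convolution algorithm running in time $mT(\sqrt m)(\log m)^{O(1)}$ (Theorem 7 of the arXiv version). A worst-case $O(n\log n)$ algorithm for $R_2$ would therefore give convolution in time $m^{3/2}(\log m)^{O(1)}$.

Alman and Vassilevska Williams [2026] recently broke the quadratic barrier for convolution, with an exponent close to 2. By part (2), unrestricted algorithms can also beat the quadratic bound of Theorem 1. To our knowledge, no exponent near $3/2$ is known for convolution.

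### 1.4 Independent nulls

The nulls in a regular data set have no sampling noise. We now show that this noise removes the difficulty.

**Assumption I.** Among the $n$ p-values, $n_0\ge1$ are independent uniforms and are independent of the others. The others are arbitrary.

For an integer $\Delta\ge1$, let $\mathcal N_\Delta$ be the set of feasible regions with $N(A)>R_k-\Delta$.

**Theorem 3** *Under Assumption I, $\mathcal N_\Delta$ can be partitioned into $Z$ classes such that $EZ\le C$, and any two regions in one class satisfy*
$$|A\triangle A'|\le C\Delta^2\log n/n_0.$$
*The constant $C$ depends only on $k$.*

The theorem needs no smoothness, curvature, or uniqueness of the ideal region. In particular, it covers flat likelihood ratios such as the one in Section 1.4 of Outline [2011]. The classes are at random locations, so it is not a statement about convergence to the ideal region.

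To use it, list the order statistics and the open gaps between neighbors from left to right. This gives $2n-1$ *items*. A *selection* $y$ assigns 0 or 1 to each item and has at most $k$ runs of ones. Equivalently, starting from the value 0, it switches value at most $2k$ times. Let $N(y)$ be the number of selected points and $L(y)$ the total length of the selected gaps. The surplus of $y$ is $qN(y)/n-L(y)$.

The selected items form a region of length $L(y)$ containing at least $N(y)$ points. Conversely, every region gives a selection with the same count and no greater length. Hence $R_k$ is also the largest count of a feasible selection.

For an integer $d\ge1$, *mark* the points $p_{(d)},p_{(2d)},\dots$. A selection has *state* $(b,j,c)$ if, up to and including the $b$-th mark, it has switched $j$ times and selected $c$ marks. The states form a directed graph $G_d$ with source $(0,0,0)$ and the following edges.

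- For $j\le j'\le2k$, an edge leads from $(b-1,j,c)$ to $(b,j',c+(j'\bmod2))$. Its weight is the largest surplus of the items after mark $b-1$ through mark $b$, when they are entered with value $j\bmod2$ and switched exactly $j'-j$ times. Impossible edges are omitted.
- An edge leads from $(\lfloor n/d\rfloor,j,c)$ to a sink labelled $c$. Its weight is the largest surplus of the remaining items, with at most $2k-j$ further switches.

The weights do not depend on $c$. Scanning each block while tracking the number of switches computes all of them with $O(n)$ sums and maxima. Every selection traces a path whose weight is at least its surplus. Every path from the source to a sink is traced by a selection whose surplus equals its weight.

Let $K_b(y)$ count the selected points up to and including mark $b$. The number of points in a run differs from $d$ times its number of marks by at most $d-1$. Hence
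$$|K_b(y)-dc|\le k(d-1)\ \text{ at state }(b,j,c),\qquad |N(y)-dc|\le k(d-1)\ \text{ at sink }c.\tag{1.3}$$

**Algorithm**

1. Sort the p-values. Let $d$ be the least power of two exceeding $n$, and allow only the source.
2. By a forward pass through the allowed states of $G_d$, find the largest sink $c^*$ reached by a path of nonnegative weight. If $d=1$, return the region of this path.
3. By a backward pass, retain the states that lie on an allowed path of nonnegative weight from the source to a sink $c\ge c^*-2k$.
4. Halve $d$. Allow $(b,j,c)$ if $|c-2c'|\le3k+1$ for some retained state $(\lfloor b/2\rfloor,j',c')$. Return to step 2.

**Theorem 4** *On every data set, the algorithm returns a feasible region containing $R_k$ p-values, using $O(n^2)$ arithmetic operations and comparisons. Under Assumption I, the expected number of operations is $O(n^2\log^2n/n_0)$.*

The bound comes from a cancellation. When $n_0$ is proportional to $n$, Theorem 3 leaves an uncertainty of order $d^2\log n$ in the count at each mark. This corresponds to order $d\log n$ states at each of $n/d$ marks, so every round costs $O(n\log n)$ on average.

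**Corollary 1.1** *If the p-values are independent draws from $\pi_0U[0,1]+(1-\pi_0)F_1$ with $\pi_0>0$, the expected number of operations is $O(\pi_0^{-1}n\log^2n)$, uniformly over all distributions $F_1$.*

### 1.5 Compare to earlier work

Rejection regions with several intervals appear in Chi [2007]. The local fdr rule of Sun and Cai [2007] can also produce them, through a density estimate. Zhao [2022] handles two tails by treating each separately. The closest optimization problem we know is to find the shortest union of $k$ intervals with a given coverage. Gao et al. [2025] solve it with coverage slack $\gamma$ in time $O(n^3k/\gamma)$. For (1.2) with $k\ge2$, routine dynamic programming takes quadratic time. We know of no earlier lower bound or faster exact algorithm.

The proof of Theorem 1 is modelled on the monotone circuit bounds of Schnorr [1976] and Jerrum and Snir [1982]. Those bounds concern the computation of a prescribed polynomial. Here only the sign of the output is prescribed, and arbitrary affine inputs are free. Theorem 2 is in the spirit of Laber et al. [2014], who relate convolution to finding the best single interval for every count simultaneously.

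Theorem 3 is an isolation lemma in the tradition of Mulmuley et al. [1987], Beier and Vöcking [2006], and Röglin and Teng [2009]. Those results use independently randomized coefficients. Here the non-nulls are arbitrary, and the same null sample enters both the objective and the constraint. The general idea of coarse-to-fine dynamic programming is due to Raphael [2001].

### 1.6 Dependence

The dependence theory in Outline [2011] uses the uniform closeness of the empirical distribution to its mean. This property does not exclude the hard data sets, since their nulls are within Kolmogorov distance $1/n_0$ of the uniform law.

Exact uniformity of each null does not exclude them either. Subtract a common $U/n_0$ from all points, with $U$ uniform on $[0,1]$, and permute the null labels at random. Each null is now uniform, while $R_k$ is unchanged. We do not know whether the expected time bound of Theorem 4 holds under polynomial $\alpha$-mixing.

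## 2 One More Interval

In this section, we show that the worst-case difficulty comes from insisting on at most $k$ intervals. No distributional assumption is made, and $k$ may grow with $n$.

**Theorem 5** *Let $k\ge1$, and suppose the p-values are multiples of $1/Q$ for a positive integer $Q$. With $O(kn\log(nQ))$ arithmetic operations and comparisons, one can find a union $A$ of at most $k+1$ intervals such that*
$$|A|\le qN(A)/n\quad\text{and}\quad N(A)\ge R_k.$$

The proof finds two maximizers of an excess mass criterion (Müller and Sawitzki [1991]) and deforms one into the other. Patching two Lagrangian optima is a known device; see Ravi and Goemans [1996] and Berger et al. [2011]. Here the patching loses nothing in count or feasibility, and needs only one further interval. By Theorem 2, the same running time without that interval, for any fixed $k\ge2$ and rational $q$, would give a near-linear convolution check.

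## 3 Appendix

**Proof of Theorem 1:**

Let $V$ be the set of triples $(i,j,l)\in\{1,\dots,m\}^3$ with $i+j+l=2m+1$. It has $m(m+1)/2$ members. We identify $v=(i,j,l)$ with the linear form
$$v(z)=z_{1,i}+z_{2,j}+z_{3,l},\qquad z\in[-1,1]^{3\times m}.$$
We first state the construction as a lemma.

**Lemma 3.1** *In the setting of Theorem 1(1), there are $n\in[m\Delta,Cm\Delta]$, an integer $r$, and $\pi_0$-regular data sets $p(z)$ of size $n$ whose order statistics are affine in $z$. They satisfy $R_k\ge r$ if $\max_{v\in V}v(z)\ge0$, and $R_k\le r-\Delta$ otherwise.*

(1) Run the recursion on $p(z)$, and regard its quantities as functions of $z$. Then $\Phi(z)\ge0$ if and only if $\max_vv(z)\ge0$. By continuity, $\Phi(z)=0$ at every interior point of the cube where $\max_vv(z)=0$.

For $U\subset V$, let $z_U$ equal $0$ on the coordinates appearing in members of $U$, and $-1/2$ elsewhere. Two members of $V$ share at most one coordinate. Hence, if $U$ has one or two members,
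$$u(z_U)=0\ \text{ for }u\in U,\qquad u(z_U)\le-1/2\ \text{ for }u\in V\setminus U.\tag{3.1}$$
In particular, any three members of $V$ are linearly independent.

Fix $v\in V$. At every maximum, pick an argument attaining it at $z_{\{v\}}$. These choices turn each quantity $g$ into an affine function $g^v\le g$, with equality at $z_{\{v\}}$. The function $\Phi^v$ vanishes at $z_{\{v\}}$. By (3.1), it is negative at all nearby points with $v(z)<0$. Therefore
$$\Phi^v=\lambda_vv\quad\text{for some }\lambda_v>0.$$

We say that $v$ *uses* the output, both terms of any sum that it uses, and the picked argument of any maximum that it uses. In the last case it also uses the *wire* from that argument to the maximum. Each maximum has two wires.

If $h=c_1X+c_2Y$, then $h-h^v\ge c_1(X-X^v)$, and similarly for $Y$. If $h$ is a maximum at which $v$ picks $X$, then $h-h^v\ge X-X^v$. Thus, whenever $v$ uses $g$, we have $\Phi-\Phi^v\ge c(g-g^v)$ for some $c>0$. If distinct $v$ and $w$ both use $g$, it follows that
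$$\Phi\ge\lambda_vv+c(g^w-g^v),\qquad\Phi\ge\lambda_ww+c'(g^v-g^w)$$
with $c,c'>0$. On the subspace $\{v=w=0\}$, the output vanishes near $z_{\{v,w\}}$ by (3.1). So the affine function $g^w-g^v$ vanishes there, and hence on the whole subspace. Consequently,
$$g^w-g^v\in\operatorname{span}(v,w).\tag{3.2}$$

We claim that each $v$ uses a wire that no other member of $V$ uses. Suppose this fails for $v$. We show by induction along the list that
$$g^w-g^v\in\mathbb Rw\quad\text{whenever $v$ and $w\ne v$ both use }g.\tag{3.3}$$
The difference is zero for an affine input, and the property is preserved by sums. Let $g$ be a maximum at which $v$ picks $X$. Some $u\ne v$ uses the same wire, so $g^u-g^v=X^u-X^v\in\mathbb Ru$. This settles the case $w=u$. For any other $w$, apply (3.2) to the pairs $(v,w)$ and $(u,w)$ to obtain
$$g^w-g^v\in\operatorname{span}(v,w)\cap\operatorname{span}(u,w)=\mathbb Rw.$$
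This proves (3.3). At the output it says that $\lambda_ww-\lambda_vv\in\mathbb Rw$, which is false. The claim follows, and the cost is at least $|V|/2\ge m^2/4$.

(2) Take $d=\lceil\Delta/(2k)\rceil$. Let $\Phi$ be the largest weight of a path in $G_d$ from the source to a sink with $dc\ge r-k(d-1)$. A forward pass computes it at cost $O(n+(n/d)^2)$. By (1.3), $R_k\ge r$ implies $\Phi\ge0$. Conversely, $\Phi\ge0$ implies $R_k\ge r-2k(d-1)>r-\Delta$. □

**Proof of Lemma 3.1:**

Let $G=\lceil5/(1-q)\rceil$. Choose an integer $\rho\ge(k+1)G$ with $\rho/(1+\rho)\ge\pi_0$. Put $\beta=q\rho/(1+\rho)$ and $\eta=1-\beta$. Choose an integer $\sigma_0\ge2/\eta$ such that $\sigma_0/\beta$ is an integer. These constants do not depend on $m$ or $\Delta$. Define
$$M=2m+1,\quad\sigma=\sigma_0\Delta,\quad\theta=\eta\sigma-\beta\Delta,\quad H=M\theta/\beta-k,\quad r=M\sigma/\beta-1.$$
Then $\theta\ge\Delta$, both $H$ and $r$ are integers, and
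$$H+k+M\Delta=M\eta\sigma/\beta.\tag{3.4}$$
We take $m$ large enough that $M>k(2+2k\sigma_0)$, which also gives $H\ge k$. Let $n_1=H+3m\Delta$, $n_0=\rho n_1$ and $n=n_0+n_1$. Then $m\Delta\le n\le Cm\Delta$.

Rescale $[0,1]$ to $[0,n_0]$, so that the surplus becomes $\beta N(A)-|A|$. Place the points as follows.

- Put one null at each of $1,\dots,n_0$.
- Divide $H$ non-nulls as evenly as possible among $k$ *hubs*, located at $Gn_1,2Gn_1,\dots,kGn_1$.
- Attach arms 1 and 2 to the left and right of the first hub, and arm 3 to the right of the second hub. Each arm has $m$ *atoms*, each consisting of $\Delta$ coincident non-nulls.

The $i$-th atom of arm $a$ is at distance $\lambda_{a,i}+\delta_{a,i}$ from its hub, where
$$\lambda_{a,i}=i\sigma-1\{a=1\},\qquad\delta_{a,i}=\eta(2-z_{a,i})/6\in[\eta/6,\eta/2].$$
As $z$ varies, each atom stays inside its own gap between consecutive integers. So the order statistics are affine in $z$.

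Let $A$ be feasible, and let it contain $N_1$ non-nulls. It contains at most $|A|+k$ nulls. Together with $|A|\le\beta N(A)$, this gives
$$\eta|A|\le\beta(N_1+k),\qquad\eta N(A)\le N_1+k.\tag{3.5}$$
By (3.4) and (3.5), both $|A|$ and the length of any arm are at most $(n_1+k)/\eta<Gn_1/2$. Thus all points lie in $[0,n_0]$. Moreover, an interval of $A$ containing one hub meets neither another hub nor the arms of another hub.

Suppose $A$ contains $t\ge M$ atoms. The atoms lie within $1/2$ of integer sites that are at least $\sigma$ apart. Hence $|A|\ge\sigma(t-k)-k\ge\sigma(t-2k)$. If $A$ missed a hub, then $N_1\le H-H/k+1+t\Delta$, and (3.5) would give
$$t\theta\le M\theta(1-1/k)+2\beta+2k\eta\sigma.$$
This would imply $t\le M(1-1/k)+2+2k\sigma_0<M$. Consequently, $A$ consists of exactly one interval around each hub.

The hubs and the nulls at their locations contribute $\beta(H+k)=M\theta$ to the surplus. A side of an interval that extends a distance $x$ from its hub and covers $i$ atoms contributes at most $\beta(i\Delta+\lfloor x\rfloor)-x$. For $i=0$, this is nonpositive. For $i\ge1$ on arm $a$, we have $x\ge\lambda_{a,i}+\delta_{a,i}$. Since $\delta_{a,i}<\eta$, the contribution is largest at $x=\lambda_{a,i}+\delta_{a,i}$, where it equals
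$$-i\theta+\eta1\{a=1\}-\delta_{a,i}.$$
Let $i,j,l$ be the numbers of atoms covered on the three arms. All three are positive because $t\ge2m+1$. The surplus of $A$ is therefore at most
$$(M-t)\theta+\eta-\delta_{1,i}-\delta_{2,j}-\delta_{3,l}=(M-t)\theta+\frac\eta6(z_{1,i}+z_{2,j}+z_{3,l}).\tag{3.6}$$
Since $\theta\ge1$, feasibility forces $t=M$ and $v(z)\ge0$ for $v=(i,j,l)\in V$.

Thus, if $\max_vv(z)<0$, every feasible region contains at most $M-1$ atoms. Then (3.4) and (3.5) give $N(A)\le r+1-\Delta/\eta<r+1-\Delta$, so $R_k\le r-\Delta$.

If $v(z)\ge0$ for some $v=(i,j,l)\in V$, take the smallest closed intervals containing the hubs and the first $i,j,l$ atoms of the arms. Their union attains (3.6), so it is feasible. Its count is $H+k+M\Delta+M\sigma-1=r$. □

**Proof of Theorem 2:**

(1) Let $W$ bound the absolute values of the entries of $a,b,c$. Apply Lemma 3.1 with
$$z_{1,i}=\frac{a_{m-i}}{W+1},\qquad z_{2,j}=\frac{b_{m-j}}{W+1},\qquad z_{3,l}=-\frac{c_{l-1}+1}{W+1}.$$
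The condition $i+j+l=2m+1$ is the same as $(m-i)+(m-j)=l-1$. So $\max_vv(z)\ge0$ exactly when the check fails. The construction takes time $O(n)$, and the p-values have a common denominator of order $n(W+1)$.

(2) Scale the surpluses to be integers. For a block of items, an entering value, and a number of switches up to $2k$, tabulate the largest surplus for each count. Impossible counts are represented by a sufficiently negative integer. The tables for two adjacent blocks are combined by $O(k^2)$ convolutions and entrywise maxima. Halving the list of items recursively gives the stated time, and $R_k$ is read from the final tables. □

**Proof of Theorem 3:**

Condition on the p-values other than the $n_0$ nulls. All events below are semialgebraic in the p-values, and hence measurable. Put
$$m=\left\lfloor\frac{n_0}{48(2k+1)\Delta^2\log n}\right\rfloor.$$
If $m\le2k$, the required diameter is at least one for a suitable $C$, and one class suffices. Otherwise, partition $[0,1]$ into consecutive cells $J_1,\dots,J_m$ of equal length.

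A *link* is an ordered pair $e=(u,v)$ of cell indices with $1\le|u-v|\le2k+1$. Its *span* is the union of $J_u$, $J_v$ and the cells between them. A region *cuts* $e$ if it contains some but not all points of the span. It *separates* $e$ if it contains $J_u$ and is disjoint from $J_v$.

Each span meets a bounded number of spans, and a region cuts at most $2k$ links with pairwise disjoint spans. So there is $\kappa=\kappa(k)$ such that each span meets the spans of at most $\kappa$ links, and each region cuts at most $\kappa$ links.

Call a link *active* if some member of $\mathcal N_\Delta$ separates it. Let $Y$ be the number of active links.

**Lemma 3.2** *$EY^{2k}$ is bounded by a constant depending only on $k$.*

For a given region, a cell is *full* if it is contained in the region, *empty* if it is disjoint from it, and *mixed* otherwise. At most $2k$ cells are mixed. Read the other cells from left to right. They change between full and empty at most $2k$ times, and each change determines a link that the region separates.

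Classify the members of $\mathcal N_\Delta$ by this set of links, together with the status of the first unmixed cell. There are $Z\le2(Y+1)^{2k}$ classes, so $EZ\le C$. Two regions in one class agree on every cell that is mixed for neither. Their symmetric difference therefore has length at most $4k/m\le C\Delta^2\log n/n_0$. □

**Proof of Lemma 3.2:**

Write $t=2k$. Call a set $T$ of $t$ links with disjoint spans *free* if, for each $e\in T$, some $A_e\in\mathcal N_\Delta$ separates $e$ and cuts no other member of $T$. Let $W$ be the number of free sets.

(a) We show that $Y^t\le C(1+W)$. For every active link, choose a member of $\mathcal N_\Delta$ that separates it. Join two active links if their spans meet, or if the region chosen for one cuts the other. This graph has at most $2\kappa Y$ edges. If $Y>4\kappa t^2$, a uniformly chosen set of $t$ active links contains an edge with probability at most $2\kappa t(t-1)/(Y-1)\le1/2$. A set without an edge is free, so $W\ge\frac12\binom Yt\ge\frac12(Y/t)^t$.

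(b) For a set $U$ of links, call a region *$U$-optimal* if it has the largest count among the feasible regions that cut no member of $U$. Such a region exists because the empty region is feasible. Call a set $T$ of $t$ links *traceable* if, for every proper subset $U$ of $T$, every $U$-optimal region cuts a member of $T\setminus U$.

Any data set has at most $\kappa^t$ traceable sets. To see this, fix one $U$-optimal region for each $U$. Starting from $U=\emptyset$, a traceable set can be built in $t$ steps, each adding one of the at most $\kappa$ links cut by the current region.

(c) Suppose $T$ is free, and that $J_v$ contains at least $\Delta$ nulls for each $(u,v)\in T$. For each such link, delete $\Delta$ randomly chosen nulls from $J_v$ and insert $\Delta$ independent uniform points in $J_u$. We claim that $T$ is traceable for the new data.

Let $R$ be the old value of $R_k$. A region that cuts no member of $T$ keeps its count. If it is feasible now, it was feasible before, and its count is at most $R$. On the other hand, each $A_e$ gains exactly $\Delta$ points. It remains feasible, and its count now exceeds $R$. For any proper subset $U$ of $T$ and any $e\in T\setminus U$, the region $A_e$ cuts no member of $U$. So every $U$-optimal region has count above $R$ and must cut a member of $T\setminus U$.

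(d) We bound the change in probability caused by this move. Let $\nu=(\nu_1,\dots,\nu_m)$ be the null counts in the cells, and let $\mu=n_0/m$. Let $\Omega$ be the set of count vectors $x$ with $|x_u-\mu|\le\mu/(4\Delta)$ for all $u$. Chernoff's inequality gives
$$P(\nu\notin\Omega)\le2m\exp\{-\mu/(48\Delta^2)\}\le2n^{-2k}.\tag{3.7}$$

Fix a set $T$ of $t$ links with disjoint spans, and fix $x\in\Omega$. Since $\Delta\le\mu/(4\Delta)$, the move in (c) is possible. Let $x'$ be the resulting count vector. Given the counts, the nulls within the cells are independent and uniform. The move therefore carries the law of the unordered sample given $\nu=x$ to its law given $\nu=x'$. By (c),
$$P(T\text{ is free}\mid\nu=x)\le P(T\text{ is traceable}\mid\nu=x').$$
The multinomial probabilities satisfy
$$\frac{P(\nu=x)}{P(\nu=x')}=\prod_{(u,v)\in T}\frac{(x_u+\Delta)!\,(x_v-\Delta)!}{x_u!\,x_v!}\le\left(\frac{2\Delta+1}{2\Delta-1}\right)^{\Delta t}\le3^t.$$
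The map $x\mapsto x'$ is injective. Summing over $x$, and then over $T$ with the help of (b), gives
$$E[W1\{\nu\in\Omega\}]\le(3\kappa)^t.$$
Finally, $Y\le(4k+2)n$ always holds. Combining this with (a) and (3.7) proves the lemma. □

**Proof of Theorem 4:**

Fix an optimal selection $y^*$. We show that its path is allowed in every round. This is true in the first round. Suppose it holds for $d$, and let the path end at sink $c$. Then $c\le c^*$, while (1.3) gives
$$dc\ge R_k-k(d-1),\qquad dc^*\le R_k+k(d-1).\tag{3.8}$$
So $c\ge c^*-2k$, and the path is retained.

Let $(b,j_1,c_1)$ be a state of $y^*$ in $G_{d/2}$, and let $(\lfloor b/2\rfloor,j_2,c_2)$ be its state in $G_d$. The two marks are at most $d/2$ points apart. By (1.3), $|c_1d/2-c_2d|\le kd/2+kd+d/2$, that is, $|c_1-2c_2|\le3k+1$. Hence the path is allowed in the next round. When $d=1$, the sink is the exact count, so the output is optimal.

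Keep the allowed values of $c$ in a sorted list for each $(b,j)$. Each pass then consists of merging lists, and a round costs $O(n)$ plus a constant times the number of allowed states. The graph $G_d$ has $O((n/d+1)^2)$ states, which gives the worst-case bound. The number of allowed states is also at most a constant times the number retained in the previous round. It remains to bound that number.

By (1.3) and (3.8), each retained state belongs to a feasible selection with count greater than $R_k-\Delta$, where $\Delta=4kd$. The region of this selection lies in $\mathcal N_\Delta$. Apply Theorem 3, and let $w=C\Delta^2\log n/n_0$ be the bound on the diameter of a class.

Fix $(b,j)$. Let $y,y'$ be two such selections, with regions in the same class, both having $j$ switches up to mark $b$. Follow $y$ through this mark and $y'$ afterwards. The two agree at the mark, so the result is a selection with at most $2k$ switches. Its length is at most $L(y')+w$, and its count is
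$$N(y')+K_b(y)-K_b(y').$$
If $K_b(y)-K_b(y')\ge\Delta+nw/q$, this selection would be feasible with count above $R_k$. By symmetry,
$$|K_b(y)-K_b(y')|<\Delta+nw/q.$$
By (1.3), one class accounts for at most
$$(\Delta+nw/q)/d+2k+1=O(nd\log n/n_0)$$
values of $c$ at $(b,j)$. Since $d\le2n$, there are $O(n/d)$ pairs $(b,j)$. The number of retained states is therefore $O(Zn^2\log n/n_0)$. Take expectations and sum over the $O(\log n)$ rounds. □

**Proof of Corollary 1.1:**

Condition on which hypotheses are null. Theorem 4 bounds the conditional expectation by $O(n^2\log^2n/(n_0+1))$, including when $n_0=0$. Since $n_0$ is binomial, $E[1/(n_0+1)]\le1/\{(n+1)\pi_0\}$. □

**Proof of Theorem 5:**

We need the following lemma.

**Lemma 3.3** *Give each item a real weight, and let $e(y)$ be the total selected weight. Suppose $y$ and $y'$ both attain the maximum $E$ of $e$ over selections with at most $k$ runs. Then $y$ can be changed into $y'$ by flipping each item on which they differ, one at a time, so that every intermediate vector has at most $k+1$ runs and weight at least $E$. The order of the flips can be found from $y$ and $y'$ in time $O(n)$.*

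Measure lengths in units of $1/Q$. Put $e_\lambda(y)=\lambda N(y)-L(y)$, and let $E(\lambda)$ be its maximum over selections with at most $k$ runs. A maximizer is found with $O(kn)$ operations by scanning the items and tracking the number of switches. Feasibility means $e_{\lambda_0}(y)\ge0$, where $\lambda_0=qQ/n$.

A maximizer at $\lambda_0$ is feasible. A maximizer at $Q+1$ selects all $n$ points, and we return it if it is feasible. Otherwise, bisect $[\lambda_0,Q+1]$, keeping a feasible maximizer $y$ at the lower end and an infeasible maximizer $y'$ at the upper end. Stop when the width is less than $n^{-2}$. This takes $O(\log(nQ))$ steps.

The function $E$ is convex and piecewise linear, and its breakpoints are rationals with denominators at most $n$. So the final closed interval contains at most one breakpoint. It contains at least one, since otherwise $y$ and $y'$ would have the same count and length. Both selections are maximizers at this breakpoint $\lambda^*$.

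Let $y^*$ be an optimal feasible selection. We have $e_{\lambda^*}(y')\ge e_{\lambda^*}(y^*)$ and $e_{\lambda_0}(y')<0\le e_{\lambda_0}(y^*)$. Subtracting gives $(\lambda^*-\lambda_0)(N(y')-R_k)>0$. Hence $N(y)\le R_k<N(y')$.

Each flip in Lemma 3.3 changes the count by at most one. Some vector $y''$ along the way therefore has count $R_k$. It satisfies $e_{\lambda^*}(y'')\ge e_{\lambda^*}(y^*)$, so $L(y'')\le L(y^*)$ and $y''$ is feasible. We update the count and length after each flip, and return the region of a feasible vector with the largest count. □

**Proof of Lemma 3.3:**

Pad both vectors with a zero at each end, so that the number of switches is twice the number of runs. Apply every flip to both vectors. The first then moves from $y$ to $y'$, the second moves from $y'$ to $y$, and their weights always sum to $2E$. It suffices to keep at most $k+1$ runs in the first and at most $k$ in the second. The second then has weight at most $E$, so the first has weight at least $E$.

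A *stretch* is a maximal block of consecutive items on which the vectors differ. At each of its two boundaries, exactly one vector switches, and we say that it *owns* the boundary. Different stretches have different boundaries.

Flip a stretch item by item, starting at one boundary. While the stretch is partly flipped, that boundary has changed owner, and each vector gains at most one switch at the moving cut. So the former owner gains no runs, and the other vector gains at most one. When the stretch is complete, both boundaries have changed owner.

There are three types of stretch.

- *Type 0.* Each vector owns one boundary. Start at the boundary owned by the second. The first temporarily gains at most one run, the second gains none, and both numbers of runs are unchanged at completion.
- *Type +.* The second vector owns both boundaries. During the flips, the first gains at most one run and the second gains none. At completion the changes are $(+1,-1)$.
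- *Type −.* The first vector owns both boundaries. The roles are reversed, and at completion the changes are $(-1,+1)$.

Process all stretches of type 0 first. Next process pairs consisting of a type + followed by a type −. Throughout these steps, the first vector is at most one run above its initial number, and the second is never above its initial number. Both return to their initial numbers after each pair.

The remaining stretches have a single type. One vector never gains runs. The other gains one per stretch, never exceeding the number it has when that stretch is complete. It finishes as $y$ or $y'$, so it never has more than $k$ runs. □
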